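# Deterministic Descent-Ascent and a Bilinear Test for Last-Iterate Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Descent-Ascent (GDA) with negative stepsizes was recently shown to solve smooth convex-concave problems. That guarantee needs a randomized schedule and holds for the best iterate, and the last iterate was left open. We remove both restrictions: a deterministic three-step pattern gives $\|\nabla f(z_T)\|^2=\mathcal O(1/T)$, which is optimal for bounded stepsizes. We also prove a general criterion for linear first-order methods with periodic coefficients and fading memory. Each such method has an explicit damping coefficient $\rho$. For small stepsizes, the method diverges on $f(x,y)=xy$ if $\rho<0$. If $\rho>0$, its last iterate converges on every smooth convex-concave problem, at rate $\mathcal O(1/T)$ with a stepsize warm-up. The proofs rest on a second-order expansion of the dynamics that needs no Hessian, because its remainder is controlled by the decrease of the gradient norm.

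## 1 INTRODUCTION

Adversarial training, robust learning and zero-sum games all lead to the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y).$$
Write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$, and let $P$ and $Q$ be the orthogonal projections onto the $x$ and $y$ blocks. The simplest method for this problem is GDA,
$$z_{t+1}=z_t-(\alpha_tP+\beta_tQ)F(z_t).\tag{1}$$
With nonnegative stepsizes it fails already on $f(x,y)=xy$. Shugart and Altschuler (2025) showed that occasional negative steps repair it. For nonlinear $\nabla f$, their schedule flips a coin every two iterations, and their convex-concave guarantee concerns the best iterate. They ask whether it can be extended to the last iterate.

The other usual remedies, such as extrapolation, optimism, negative momentum and Lookahead, add memory. Like periodic GDA, they have the form
$$z_{t+1}=z_t-h\sum_{j\ge0}(\alpha_{t,j}P+\beta_{t,j}Q)F(z_{t-j}),\tag{2}$$
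with coefficients periodic in $t$. A formal Taylor expansion suggests that, in suitable coordinates, such a method follows
$$\dot Z=-F(Z)+\tfrac{h\rho}{2}\nabla F(Z)F(Z),\tag{3}$$
where the number $\rho$ depends only on the coefficients. On bilinear games, the sign of $\rho$ decides whether the Hamiltonian $\frac12\|F\|^2$ decays. On a general smooth problem, $\nabla F$ may be discontinuous, so the Taylor remainder can be as large as the term containing $\rho$.

We show that the sign of $\rho$ nevertheless gives the right prediction on all smooth convex-concave problems.

**Contributions.**

- We give a **deterministic** schedule for GDA (Theorem 5.1 and Corollary 5.2):
  1. Its last iterate satisfies $\|\nabla f(z_T)\|^2=\mathcal O(1/T)$, with explicit constants;
  2. A horizon-free version converges to a saddle point and loses only logarithmic factors;
  3. On strongly-convex-strongly-concave problems with condition number $\kappa$, it needs $\mathcal O(\kappa\log\frac1\varepsilon)$ iterations.
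- We prove a **trichotomy** for all methods (2) with small $h$ (Theorem 4.1):
  1. If $\rho>0$, the same $\mathcal O(1/T)$ and $\mathcal O(\kappa\log\frac1\varepsilon)$ guarantees hold;
  2. If $\rho<0$, the method diverges on a bilinear game;
  3. If $\rho=0$, its constant-stepsize rate is polynomially worse than $1/T$.
- We show that bounded stepsizes cannot improve the rate of GDA, and that no schedule withstands additive gradient noise (Proposition 5.3).

## 2 RELATED WORKS

**Stepsizes for GDA.** The closest work is Shugart and Altschuler (2025), to whom the use of negative steps is due. Their deterministic schedules cover bilinear and quadratic objectives. Their randomized schedule gives a best-iterate $\mathcal O(1/T)$ rate for convex-concave objectives, and $\mathcal O(\kappa\log\frac1\varepsilon)$ complexity in the strongly-convex-strongly-concave case. In the latter case, the best published global bound we know for a deterministic schedule is $\mathcal O(\kappa^{3/2}\log\frac1\varepsilon)$, for alternating GDA (Lee et al., 2024).

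**Last-Iterate Rates.** Golowich et al. (2020) proved the $\mathcal O(1/T)$ rate for extragradient with a Lipschitz Jacobian. Gorbunov et al. (2022) and Cai et al. (2022) removed that assumption, and the latter also treat optimistic gradient. Shugart et al. (2026) bound the time-averaged squared gradient norm of alternating GDA with momentum $-1/2$. Lookahead is studied by Pethick et al. (2023) and Sanyal et al. (2026). These analyses are specific to their algorithms. Anchoring attains $\mathcal O(1/T^2)$ (Yoon and Ryu, 2021), but it is neither a stepsize schedule for (1) nor a periodic method.

**Modified Equations.** Lu (2022) derives (3) for GDA, extragradient and the proximal point method. He transfers linear decay of the Hamiltonian to discrete time under higher-order smoothness and a curvature condition. Chavdarova et al. (2023) derive high-resolution equations for further optimizers. Compagnoni et al. (2024) obtain the correction $\nabla F\,F$ with a free coefficient for two-stepsize extragradient, and read convergence conditions from the evolution of the Hamiltonian. We use this pairing of a corrected field with a Hamiltonian balance, directly in discrete time.

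**Tools.** Applying cocoercivity at mixed points $(x',y)$ follows Lee et al. (2024) and Shugart et al. (2026). The diagonal case of Lemma 3.3 uses the transportation formula of Burachik et al. (1999). The shift of the iterates in Theorem 3.4 is the processing technique of numerical integration (Hairer et al., 2006). Viewing an explicit method as a proximal step with relative error goes back to Solodov and Svaiter (1999).

## 3 RESULTS & INSIGHTS: THE EFFECTIVE UPDATE

This section reduces every method (2) to a one-parameter implicit scheme. Complete proofs are in the appendix.

**Assumption 3.1.** The function $f$ is convex in $x$ and concave in $y$, its gradient is $L$-Lipschitz, and it has a saddle point $z^*$.

We make this assumption throughout and set $D=\|z_0-z^*\|$. Note that $\|F\|=\|\nabla f\|$. The *monotonicity gap*
$$\delta(z,z'):=\langle F(z')-F(z),z'-z\rangle$$
is nonnegative. If $f$ is $\mu$-strongly-convex-strongly-concave ($\mu$-SCSC), it is at least $\mu\|z'-z\|^2$, and we write $\kappa=L/\mu$.

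**Definition 3.2 (Periodic Method and Damping).** Consider (2) for $t\ge0$, with $z_t=z_0$ for $t<0$. Suppose that the coefficients are $n$-periodic in $t\in\mathbb Z$ and that $|\alpha_{t,j}|+|\beta_{t,j}|=\mathcal O(q^j)$ for some $q\in(0,1)$. For $t\in\mathbb Z$, define
$$a_0=b_0=0,\qquad a_{t+1}-a_t=\sum_j\alpha_{t,j},\qquad b_{t+1}-b_t=\sum_j\beta_{t,j}.$$
We call (2) a *periodic method* if $A:=a_n>0$ and $B:=b_n>0$. Its *damping* is
$$\rho:=\frac1{AB}\sum_{t=0}^{n-1}\sum_{j\ge0}\big(\alpha_{t,j}b_{t-j}+\beta_{t,j}a_{t-j}\big)-1.$$

The next lemma takes the place of Taylor's theorem.

**Lemma 3.3 (Expansion on a Rectangle).** For all $z,z'$ and all $a,b\in[0,1]$,
$$\Big\|F\big(z+(aP+bQ)(z'-z)\big)-F(z)-(bP+aQ)\big(F(z')-F(z)\big)\Big\|^2\le8L\,\delta(z,z').$$

For a bilinear game both sides vanish. The parameters $a$ and $b$ are exchanged because each player's gradient then depends only on the opponent. In general, the gap along one diagonal bounds the departure from bilinear behavior on the whole rectangle.

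**Theorem 3.4 (Effective Update - Informal Statement of Theorem B.1).** After a rescaling of the two blocks and a shift of size $\mathcal O(h\|F\|)$, one period of a periodic method is a step
$$w_{k+1}=w_k-h\big[(1-\theta)F(w_k)+\theta F(w_{k+1})+e_k\big],\qquad\theta=\tfrac{1+\rho}2,\tag{4}$$
with $\|e_k\|^2=\mathcal O(hL)\,\Omega_k^2$. Here $\Omega_k^2$ is a weighted sum of the gaps $\delta(w_i,w_{i+1})/h$ and of squared gradient increments around period $k$, plus an initialization term.

Write $v_k=F(w_k)$, $\Delta_k=v_{k+1}-v_k$ and $\delta_k=\delta(w_k,w_{k+1})$. Taking the inner product of (4) with $\Delta_k$ gives the Hamiltonian balance
$$\|v_k\|^2-\|v_{k+1}\|^2=\frac{2\delta_k}h+\rho\|\Delta_k\|^2+2\langle\Delta_k,e_k\rangle.\tag{5}$$

> **Insights.**
> 1. The first term comes from convexity-concavity and is never negative.
> 2. The second term is the damping that is visible on bilinear games.
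> 3. The remainder can be large only where the first two terms are large nearby. For $\rho>0$, they absorb it.

## 4 CONVERGENCE CONDITIONS

We use either a constant stepsize $h$ or a *warm-up to $h$*. The warm-up has stages $i=0,\dots,J$. Stage $i$ restarts the method at the current point and runs $2^i$ periods with stepsize $2^{i-J}h$.

**Theorem 4.1 (General Convergence).** For each periodic method there are $c,C,s_0>0$, depending only on its coefficients, such that the following hold whenever $0<hL\le s_0$.

1. Let $\rho>0$. With constant stepsize, for every $K\ge1$,
$$\|\nabla f(z_{Kn})\|^2\le\frac{CD^2}{h^2K^{1-ChL}}.$$
With a warm-up of $K=2^{J+1}-1$ periods in total, the final point $z$ satisfies
$$\|\nabla f(z)\|^2\le\frac{CD^2}{h^2K}.$$
If $f$ is $\mu$-SCSC, the constant stepsize gives $\|\nabla f(z_{Kn})\|^2\le C(1-c\mu h)^K\|\nabla f(z_0)\|^2$.
2. Let $\rho<0$. With constant stepsize, the iterates diverge exponentially on $f=Lxy$ from every $z_0\ne0$.
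3. Let $\rho=0$ and $K\ge(hL)^{-5/2}$. Take $f=\lambda xy$ with $\lambda=K^{-2/5}/h\le L$. With constant stepsize,
$$\|\nabla f(z_{Kn})\|^2\ge\frac{cD^2}{h^2K^{4/5}}.$$

The proof is in Appendix C. It adds a small correction to the Hamiltonian so that (5) makes it decrease in every period, and then combines it with the distance to $z^*$.

**Discussion about Assumptions.**

> 1. The condition $A,B>0$ is necessary. If $A\le0$ and $f$ is a Huber function of $x$, iterates started far enough away never leave its linear region. The same holds for $B$.
> 2. No constant depends on the dimension or on the regularity of $\nabla^2f$.
> 3. If $\alpha_{t,j}=\beta_{t,j}$, the proof uses only the diagonal case of Lemma 3.3. Part 1 then holds for every monotone Lipschitz operator with a zero.

**Concrete Examples.** For GDA with periodic stepsizes $(h\alpha_t,h\beta_t)$, summing the identity $a_{t+1}b_{t+1}-a_tb_t=\alpha_tb_t+\beta_ta_t+\alpha_t\beta_t$ gives
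$$\rho=-\frac1{AB}\sum_{t=0}^{n-1}\alpha_t\beta_t.$$
So Part 1 applies to *every* pattern with $\sum\alpha_t>0$, $\sum\beta_t>0$ and $\sum\alpha_t\beta_t<0$. One example is $(1,-1),(0,1),(-1,1),(1,0)$, which alternates the two outcomes of the coin of Shugart and Altschuler (2025).

Definition 3.2 also gives the following values.

| Method | $\rho$ |
|---|---|
| Extragradient with extrapolation steps $\gamma_xh,\gamma_yh$ | $\gamma_x+\gamma_y-1$ |
| Optimistic gradient with optimism $\gamma_x,\gamma_y$ | $\gamma_x+\gamma_y-1$ |
| Alternating optimistic gradient | $\gamma_x+\gamma_y$ |
| Alternating heavy ball with momenta $m_x,m_y\in(-1,1)$ | $-\frac{m_x}{1-m_x}-\frac{m_y}{1-m_y}$ |
| Lookahead with weight $\omega$ over $k$ GDA steps | $\frac{k-1}{\omega k}-1$ |
| Lookahead with weight $\omega$ over $k$ alternating rounds | $\frac1\omega-1$ |

In the first four rows, only the sum of the players' contributions matters. One player may extrapolate backwards or use positive momentum, provided the other compensates.

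## 5 DESCENT-ASCENT: AN EXPLICIT SCHEDULE

For GDA, a pattern of length three admits a short direct analysis. At iterations $3k$, $3k+1$ and $3k+2$, take
$$(\alpha_t,\beta_t)=(h_k,0),\qquad(-h_k,h_k),\qquad(h_k,0).\tag{6}$$
The two intermediate iterates lie near the other two corners of the rectangle with diagonal $[z_{3k},z_{3k+3}]$. The gap of a single period therefore controls that period's remainder.

**Theorem 5.1 (Last Iterate of GDA).** Let $0<h_k\le\frac1{20L}$ and $S_k=\sum_{j<k}h_j^2$. Under (6), $\|\nabla f(z_{3k})\|$ is nonincreasing, and for every $K\ge1$,
$$\|z_{3K}-z^*\|^2+\tfrac45S_K\|\nabla f(z_{3K})\|^2\le D^2\exp\Big(8L\sum_{k<K}\frac{h_k^3}{S_{k+1}}\Big).$$

**Corollary 5.2.**

1. If $h_k=\frac{k+1}{20LK}$ for $k<K$, then
$$\|\nabla f(z_{3K})\|^2\le\frac{5000\,L^2D^2}K.$$
2. If $h_k=\frac1{20L\ln^p(k+e)}$ with $p>1$, then $z_t$ converges to a saddle point. For all $K\ge1$, $\|\nabla f(z_{3K})\|^2\le C_pL^2D^2\ln^{2p}(K+e)/K$, where $C_p$ depends only on $p$.
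3. If $f$ is $\mu$-SCSC and $h_k=\frac1{20L}$, then $\|\nabla f(z_{3K})\|^2\le(1-\frac1{25\kappa})^K\|\nabla f(z_0)\|^2$.

The next result shows what stepsizes cannot do. Its second part is the analogue, for arbitrary signed GDA schedules, of the failure of single-stepsize stochastic extragradient (Hsieh et al., 2020).

**Proposition 5.3 (Limits of Schedules).** Fix real stepsizes in (1), a horizon $T\ge1$ and $D>0$.

1. Suppose that $|\alpha_t\beta_t|\le\eta^2$ for all $t$ and $2\eta^2L^2T\ge1$. For some $f=\lambda xy$ with $\lambda\le L$ and some $\|z_0\|=D$, we have $\|\nabla f(z_T)\|^2\ge D^2/(4\eta^2T)$.
2. Let $f=Lxy$, and add independent centered noise with covariance $\sigma^2I$ to each evaluation of $F$. For some $\|z_0\|=D$, we have $\mathbb E\|\nabla f(z_T)\|^2\ge\min\{L^2D^2,2\sigma^2\}$.

The three statements are proved in Appendix D.

## 6 CONCLUSIONS

GDA needs neither randomization nor iterate selection to solve smooth convex-concave problems at rate $\mathcal O(1/T)$. More generally, for periodic methods with small stepsizes, positive second-order damping on bilinear games implies last-iterate convergence on the whole class.

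**Outlook.** Lemma 3.3 does not refer to an algorithm, so it may also apply to adaptive methods and to the original randomized schedule. Constrained problems are another natural target.

**Limitations.** We assume exact gradients and no constraints. The constants in Theorem 4.1 are not explicit, and the theorem does not identify the largest admissible stepsize. The exact $1/T$ rate uses the horizon, and we do not know whether the factor $K^{ChL}$ at constant stepsize is necessary. For $\rho=0$, we do not decide whether slower convergence occurs.

# APPENDIX

## A THEORETICAL FRAMEWORK

We use the following standard inequality (Nesterov, 2004, Theorem 2.1.5). If $\phi$ is convex with $L$-Lipschitz gradient, then
$$\phi(\xi')\ge\phi(\xi)+\langle\nabla\phi(\xi),\xi'-\xi\rangle+\tfrac1{2L}\|\nabla\phi(\xi')-\nabla\phi(\xi)\|^2.\tag{7}$$

**Lemma A.1 (Corners).** Let $z=(x,y)$, $z'=(x',y')$, $u=(x',y)$ and $u'=(x,y')$. Then
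$$\|F(u)-PF(z)-QF(z')\|^2+\|F(u')-PF(z')-QF(z)\|^2\le2L\,\delta(z,z').$$

*Proof.* Put $d=z'-z$. Applying (7) along the four edges of the rectangle gives
$$\begin{aligned}
f(u)-f(z)&\ge\langle PF(z),d\rangle+\tfrac1{2L}\|P(F(u)-F(z))\|^2,\\
f(z)-f(u')&\ge\langle QF(z),d\rangle+\tfrac1{2L}\|Q(F(u')-F(z))\|^2,\\
f(u')-f(z')&\ge-\langle PF(z'),d\rangle+\tfrac1{2L}\|P(F(u')-F(z'))\|^2,\\
f(z')-f(u)&\ge-\langle QF(z'),d\rangle+\tfrac1{2L}\|Q(F(u)-F(z'))\|^2.
\end{aligned}$$
The left sides sum to zero, and the inner products sum to $-\delta(z,z')$. ∎

*Proof of Lemma 3.3.* Write $\delta=\delta(z,z')$, $\Delta=F(z')-F(z)$, $\zeta_a=z+a(z'-z)$ and $r_a=F(\zeta_a)-F(z)-a\Delta$. For every point $\xi$, expanding the inner products gives
$$0\le(1-a)\delta(z,\xi)+a\,\delta(z',\xi)=\langle F(\xi)-F(z)-a\Delta,\xi-\zeta_a\rangle+a(1-a)\delta.$$
Take $\xi=\zeta_a-r_a/(2L)$. Since $\|F(\xi)-F(\zeta_a)\|\le\|r_a\|/2$, the inner product is at most $-\|r_a\|^2/(4L)$. Hence $\|r_a\|^2\le L\delta$. This proves the diagonal case $a=b$, using only monotonicity and Lipschitz continuity.

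The function $a\mapsto\langle F(\zeta_a),z'-z\rangle$ is nondecreasing and increases by $\delta$ on $[0,1]$. Thus $\delta(\zeta_b,\zeta_a)\le\delta$. The point $u=z+(aP+bQ)(z'-z)$ has the $x$-block of $\zeta_a$ and the $y$-block of $\zeta_b$, so Lemma A.1 gives
$$\|F(u)-PF(\zeta_b)-QF(\zeta_a)\|\le\sqrt{2L\delta}.$$
Finally, $PF(\zeta_b)+QF(\zeta_a)=F(z)+(bP+aQ)\Delta+Pr_b+Qr_a$, and $\|Pr_b+Qr_a\|\le\sqrt{2L\delta}$. ∎

**Lemma A.2 (Potential).** Let $\gamma,\nu>0$ and $0<h_k\le\gamma/(3\nu)$. Suppose that nonnegative numbers $R_k,H_k,\varepsilon_k$ satisfy
$$R_{k+1}^2\le R_k^2-\gamma h_k^2H_k+2h_k\varepsilon_kR_{k+1},\qquad\varepsilon_k^2\le\nu h_k(H_k-H_{k+1}).$$
Let $S_0\ge0$, $S_{k+1}=S_k+h_k^2$ and $V_k=R_k^2+\gamma S_kH_k$. Then
$$V_{k+1}\le V_k\exp\Big(\frac{5\nu h_k^3}{4\gamma S_{k+1}}\Big).$$

*Proof.* Put $\pi_k=\nu h_k^3/(\gamma S_{k+1})$, which is at most $1/3$. Then
$$V_{k+1}-V_k\le-\gamma S_{k+1}(H_k-H_{k+1})+2h_k\varepsilon_kR_{k+1}\le-\frac{h_k^2\varepsilon_k^2}{\pi_k}+2h_k\varepsilon_kR_{k+1}\le\pi_kR_{k+1}^2.$$
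So $(1-\pi_k)V_{k+1}\le V_k$. Conclude with $-\ln(1-\pi)\le\frac54\pi$ for $\pi\in[0,\frac13]$. ∎

## B FORMAL DERIVATION - THE EFFECTIVE UPDATE

In Appendices B and C, $s=hL$. The constants $c,C>0$ and those in $\mathcal O(\cdot)$ depend only on the coefficients of the method and may change between lines. We assume $s\le s_0$, where $s_0$ is sufficiently small in terms of the coefficients.

**Normalization.** The substitution $x=\sqrt A\,\tilde x$, $y=\sqrt B\,\tilde y$ replaces the coefficients by $\alpha_{t,j}/A$ and $\beta_{t,j}/B$. It preserves $\rho$, convexity-concavity and bilinearity. It changes $L$, $\mu$, distances and gradient norms by at most constant factors. We therefore assume $A=B=1$, so that $a_{t+n}=a_t+1$ and $b_{t+n}=b_t+1$.

**Notation.** Let $G_t=F(z_t)$ and $\Gamma_{t,j}=\alpha_{t,j}P+\beta_{t,j}Q$. Set
$$\rho_x=\sum_{t=0}^{n-1}\sum_j\alpha_{t,j}b_{t-j},\qquad\rho_y=\sum_{t=0}^{n-1}\sum_j\beta_{t,j}a_{t-j},\qquad\tau=\frac{\rho_y-\rho_x}2.$$
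Then $\rho_x+\tau=\rho_y-\tau=(1+\rho)/2=\theta$. For $k\in\mathbb Z$, define
$$w_k=z_{kn}-\tau hPG_{kn},\qquad v_k=F(w_k),\qquad\Delta_k=v_{k+1}-v_k,\qquad\delta_k=\delta(w_k,w_{k+1}),$$
$$E_k=\|\Delta_k\|^2+\frac{\delta_k}h+\max_{0\le t<n}\|G_{kn+t}-v_k\|^2+s\|v_0\|^2\mathbf 1_{k<0},\qquad\Omega_k^2=\sum_{i\in\mathbb Z}q^{|i-k|}E_i.$$
Note that $v_k=v_0$ for $k\le0$. The definition of $\Omega_k$ gives
$$\sqrt{E_{k+i}}\le\Omega_{k+i}\le q^{-|i|/2}\Omega_k\qquad(k,i\in\mathbb Z).\tag{8}$$

**Theorem B.1 (Effective Update).** For every $k\ge0$, Eq. (4) holds with
$$\|e_k\|^2\le Cs\,\Omega_k^2.$$
Moreover, $E_k\le C\|\Delta_k\|^2+\delta_k/h+Cs\,\Omega_k^2$.

**Lemma B.2 (A Priori Bounds).** For all $k,i\in\mathbb Z$ and $0\le t\le n$,
$$\|\Delta_k\|+\|G_{kn+t}-v_k\|\le Cs\|v_k\|,\qquad\|v_i\|^2\le q^{-|i-k|/2}\|v_k\|^2,\qquad\Omega_k^2\le Cs\|v_k\|^2.$$

*Proof of Lemma B.2.* Let $\Lambda=\sum_jq^{-j/2}\max_t\|\Gamma_{t,j}\|$, which is finite, and assume $1-\Lambda s\ge\sqrt q$. We claim that $\|z_{t+1}-z_t\|\le\Lambda h\|G_t\|$ for all $t$.

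This is trivial for $t<0$. If it holds at all times $i<t$, then $\|G_{i+1}\|\ge(1-\Lambda s)\|G_i\|$ at those times. Hence $\|G_{t-j}\|\le q^{-j/2}\|G_t\|$, and (2) gives the claim at time $t$.

It follows that $\|G_{t+1}-G_t\|\le\Lambda s\|G_t\|$. Also, $\|v_k-G_{kn}\|\le|\tau|s\|G_{kn}\|$. Summing over one period gives $\|w_{k+1}-w_k\|\le Ch\|v_k\|$ and the first bound. The second follows from $\|\Delta_k\|\le Cs\|v_k\|$ for small $s$.

Finally, $\delta_i/h\le L\|w_{i+1}-w_i\|^2/h\le Cs\|v_i\|^2$, so $E_i\le Cs\|v_i\|^2$. Together with the second bound, this gives the third. ∎

*Proof of Theorem B.1.* Fix an integer $N\ge2$ such that $|a_t-\tau|\le N$ and $|b_t|\le N$ for $0\le t<n$. Put $M_t=b_tP+(a_t-\tau)Q$, so that $M_{t+n}=M_t+I$.

*Step 1: positions.* Write $t=ln+t'$ with $0\le t'<n$, so that $|l|\le|t|$. We pass from $G_{kn+t}$ to $v_{k+l}$, and then to $v_k$ one period at a time. By (8) and a geometric sum,
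$$\|G_{kn+t}-v_k\|\le Cq^{-|t|/2}\Omega_k\qquad(k,t\in\mathbb Z).$$
Let $k\ge N$, so that (2) applies from time $(k-N)n$ onwards. Replace every gradient in (2) by $v_k$. The errors are summable because $\|\Gamma_{t,j}\|=\mathcal O(q^j)$. For $|t|\le Nn$ and $|i|\le N$, we obtain
$$\begin{aligned}
z_{kn+t}&=w_k-h\big((a_t-\tau)P+b_tQ\big)v_k+\mathcal O(h\Omega_k),\\
w_{k+i}&=w_k-ihv_k+\mathcal O(h\Omega_k).
\end{aligned}\tag{9}$$

*Step 2: nearby gradients.* Still for $k\ge N$, expand
$$\delta(w_{k-N},w_{k+N})=\sum_{i,j=k-N}^{k+N-1}\langle\Delta_i,w_{j+1}-w_j\rangle.$$
By (9), any two increments $w_{j+1}-w_j$ in this range differ by $\mathcal O(h\Omega_k)$. Each summand is therefore $\delta_i+\mathcal O(h\Omega_k\|\Delta_i\|)$, which is $\mathcal O(h\Omega_k^2)$ by (8).

Let $|a|,|b|\le N$. Apply Lemma 3.3 to $w_{k-N}$ and $w_{k+N}$, with parameters $\frac{a+N}{2N}$ and $\frac{b+N}{2N}$. By (9), the corresponding point of the rectangle is $w_k-h(aP+bQ)v_k+\mathcal O(h\Omega_k)$. Since $F$ is Lipschitz, every point $\xi$ of this form satisfies
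$$F(\xi)=\bar v+(bP+aQ)\bar\Delta+\mathcal O(\sqrt s\,\Omega_k),$$
where $\bar v=\frac12(v_{k-N}+v_{k+N})$ and $\bar\Delta=\frac1{2N}(v_{k+N}-v_{k-N})$.

Taking $\xi=w_k,w_{k+1},w_{k+2}$ shows that $\bar v-v_k$, $\bar\Delta-\Delta_k$ and $\bar\Delta-\Delta_{k+1}$ are $\mathcal O(\sqrt s\,\Omega_k)$. Taking also $\xi=z_{kn+t}$, we get
$$\begin{aligned}
\Delta_{k+1}&=\Delta_k+\mathcal O(\sqrt s\,\Omega_k),\\
G_{kn+t}&=v_k+M_t\Delta_k+\mathcal O(\sqrt s\,\Omega_k)\qquad(0\le t<n).
\end{aligned}\tag{10}$$

These relations also hold for $k<N$. In that case $\Delta_k$, $\Delta_{k+1}$ and $G_{kn+t}-v_k$ are $\mathcal O(s\|v_0\|)$ by Lemma B.2, while the last term of $E_i$ gives $\Omega_k^2\ge q^Ns\|v_0\|^2$. The second relation in (10) proves the stated bound on $E_k$.

*Step 3: all gradients.* Summing the first relation in (10) and using (8) gives $\|\Delta_{k+l}-\Delta_k\|\le C\sqrt s\,q^{-|l|/2}\Omega_k$ for all $l\in\mathbb Z$. A second geometric sum gives the same bound for $\|v_{k+l}-v_k-l\Delta_k\|$. Now apply the second relation in period $k+l$, and use $M_{ln+t'}=M_{t'}+lI$. This yields
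$$\|G_{kn+t}-v_k-M_t\Delta_k\|\le C\sqrt s\,q^{-|t|/2}\Omega_k\qquad(k,t\in\mathbb Z).\tag{11}$$

*Step 4: one period.* For $k\ge0$,
$$w_{k+1}-w_k=-h\Big[\sum_{t=0}^{n-1}\sum_j\Gamma_{t,j}G_{kn+t-j}+\tau P(G_{kn+n}-G_{kn})\Big].$$
Substitute (11). The errors sum to $\mathcal O(\sqrt s\,\Omega_k)$. The coefficient of $v_k$ is $\sum_{t,j}\Gamma_{t,j}=I$, and the coefficient of $\Delta_k$ is
$$\sum_{t,j}\Gamma_{t,j}M_{t-j}+\tau P=(\rho_x+\tau)P+(\rho_y-\tau)Q=\theta I.$$
This is (4). ∎

## C CONVERGENCE GUARANTEES

We prove Theorem 4.1 in the notation of Appendix B. Eq. (5) follows from
$$\delta_k=-h\langle\Delta_k,v_k+\theta\Delta_k+e_k\rangle,\qquad\|v_k\|^2-\|v_{k+1}\|^2=-2\langle\Delta_k,v_k\rangle-\|\Delta_k\|^2.$$
By Theorem B.1 and Lemma B.2, both $\Delta_k$ and $e_k$ are $\mathcal O(s\|v_k\|)$. Hence
$$\|w_{k+1}-w_k\|\ge\tfrac h2\|v_k\|\qquad(k\ge0).\tag{12}$$
To compare $E_k$ with $\Omega_k^2$, define
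$$\chi=\frac{1+q}{1-q},\qquad\Psi_k=\frac1{1-q}\sum_{i\ge1}q^i(E_{k+i-1}-E_{k-i}).$$
Comparing the coefficients of each $E_i$ shows that
$$\Psi_{k+1}-\Psi_k=\Omega_k^2-\chi E_k,\qquad|\Psi_k|\le\frac{\Omega_k^2}{1-q}\le Cs\|v_k\|^2.\tag{13}$$

### C.1 Positive Damping

*The corrected Hamiltonian.* By (5), Young's inequality and Theorem B.1, there is $c_1>0$ such that, for $k\ge0$,
$$\|v_k\|^2-\|v_{k+1}\|^2\ge\frac{2\delta_k}h+\frac\rho2\|\Delta_k\|^2-\frac2\rho\|e_k\|^2\ge c_1\chi E_k-Cs\,\Omega_k^2.$$
Set $H_k=\|v_k\|^2-c_1\Psi_k$. By (13), for small $s$,
$$H_k-H_{k+1}\ge\tfrac{c_1}2\Omega_k^2,\qquad H_k=(1+\mathcal O(s))\|v_k\|^2.\tag{14}$$
In particular, $\|e_k\|^2\le CLh(H_k-H_{k+1})$.

*The distance.* Let $\hat w_k=w_k+\theta hv_k$ and $R_k=\|\hat w_k-z^*\|$. By (4), $\hat w_{k+1}+he_k=\hat w_k-hv_k$. Since $\langle v_k,w_k-z^*\rangle\ge0$ and $2\theta-1=\rho$,
$$R_{k+1}^2-2h\|e_k\|R_{k+1}\le\|\hat w_k-hv_k-z^*\|^2\le R_k^2-\rho h^2\|v_k\|^2\le R_k^2-\tfrac\rho2h^2H_k.$$
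Thus Lemma A.2 applies with $\gamma=\rho/2$ and $\nu=CL$.

We have $H_k=(1+\mathcal O(s))\|G_{kn}\|^2$. Also $R_k=(1+\mathcal O(s))\|z_{kn}-z^*\|$, because $\|\hat w_k-z_{kn}\|\le Ch\|G_{kn}\|\le Cs\|z_{kn}-z^*\|$. Define
$$\Phi(z,S)=\|z-z^*\|^2+\tfrac\rho2S\|F(z)\|^2.$$
Iterating Lemma A.2 and converting at the two endpoints gives, for every $S\ge0$,
$$\Phi(z_{Kn},S+Kh^2)\le\Phi(z_0,S)\exp\Big(Cs\Big[1+\sum_{k=1}^K\frac{h^2}{S+kh^2}\Big]\Big).\tag{15}$$

*Constant stepsize.* For $S=0$, the sum in (15) is at most $1+\ln K$. This gives the first bound.

*Warm-up.* Apply (15) to each stage, with $S$ equal to the sum of the squared stepsizes of all earlier periods. Stage $i$ adds $8^i4^{-J}h^2$ to $S$. The sum in (15) is therefore $1$ for stage $0$ and at most $8$ for later stages.

The product of all the factors is at most $\exp(9Cs\sum_i2^{i-J})\le e^{18Cs}$. The final value of $S$ is at least $2^Jh^2\ge Kh^2/2$. This gives the second bound.

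*The SCSC case.* By (12), $\Omega_k^2\ge\delta_k/h\ge\frac14\mu h\|v_k\|^2$. Then (14) gives $H_{k+1}\le(1-c\mu h)H_k$. ∎

### C.2 Negative and Zero Damping

For $f=\lambda xy$ we may take $L=\lambda$. Then $\delta_k=0$ and $\|F(z)-F(z')\|=L\|z-z'\|$.

Let $\rho<0$. As in Section C.1, Eq. (5) gives
$$\|v_{k+1}\|^2-\|v_k\|^2\ge c_1\chi E_k-Cs\,\Omega_k^2.$$
Now set $H_k=\|v_k\|^2+c_1\Psi_k$, which is again $(1+\mathcal O(s))\|v_k\|^2$. By (12) and (13),
$$H_{k+1}-H_k\ge\tfrac{c_1}2\Omega_k^2\ge\tfrac{c_1}2\|\Delta_k\|^2\ge cs^2H_k.$$
Since $H_0>0$ when $z_0\ne0$, this proves Part 2.

Let $\rho=0$. Since $\delta_i=0$, Lemma B.2 gives $E_i\le(Cs^2+s\mathbf 1_{i<0})\|v_i\|^2$. Hence $\Omega_k^2\le C(s^2+sq^{k/2})\|v_k\|^2$ for $k\ge0$. By (5),
$$\|v_{k+1}\|^2\ge\|v_k\|^2-2\|\Delta_k\|\|e_k\|\ge\big(1-Cs^{5/2}-Cs^2q^{k/4}\big)\|v_k\|^2.$$
The choice of $\lambda$ gives $s^{5/2}K=\mathcal O(1)$, and each factor is at least $1/2$ for small $s$. So $\|v_K\|^2\ge c\|v_0\|^2\ge c\lambda^2D^2$, which proves Part 3. ∎

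## D DESCENT-ASCENT - PROOFS

**Lemma D.1 (One Period).** Let $z_0,\dots,z_3$ be one period of (6), with stepsize $h$ and $s=hL\le\frac1{20}$. Write $G_t=F(z_t)$, and define $e$ by $z_3=z_0-h(G_3+e)$. Then

1. $\|G_0\|^2-\|G_3\|^2\ge\delta(z_0,z_3)/h$;
2. $\|e\|^2\le5s(\|G_0\|^2-\|G_3\|^2)$;
3. $\|z_3-z_0\|^2\ge\frac45h^2\|G_0\|^2$.

*Proof of Lemma D.1.* Summing the three updates gives
$$G_3+e=P(G_0-G_1+G_2)+QG_1.\tag{16}$$
Put $\Delta=G_3-G_0$ and $\ell=\sqrt{2\delta(z_0,z_3)/h}$. For the corners $u=(x_3,y_0)$ and $u'=(x_0,y_3)$, let
$$p_1=\|P(F(u)-G_0)\|,\qquad p_2=\|P(F(u')-G_3)\|,\qquad p_3=\|Q(F(u)-G_3)\|.$$
Lemma A.1 gives $p_1^2+p_2^2+p_3^2\le s\ell^2$.

We have $z_1-u=hP(\Delta+e)$ and $z_2-u'=hP(G_1-G_0)$. With $m=\|\Delta\|+\|e\|$, it follows that
$$\|G_1-F(u)\|\le sm,\qquad\|G_2-F(u')\|\le s(p_1+sm).$$
Rewrite (16) as
$$e=\big[P(G_0-F(u)+F(u')-G_3)+Q(F(u)-G_3)\big]+(Q-P)(G_1-F(u))+P(G_2-F(u')).$$
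The bracket has norm at most $\sqrt{(p_1+p_2)^2+p_3^2}\le\sqrt{2s}\,\ell$. Therefore
$$\|e\|\le(\sqrt2+s)\sqrt s\,\ell+(s+s^2)(\|\Delta\|+\|e\|).$$
For $s\le\frac1{20}$, this gives $\|e\|\le1.55\sqrt s\,\ell+1.11\,s\|\Delta\|$. With $W=\ell^2+\|\Delta\|^2$, we deduce
$$\|e\|^2\le(1.55^2s+1.11^2s^2)W\le\tfrac52sW,\qquad2\|\Delta\|\|e\|\le(1.55\sqrt s+2.22s)W\le\tfrac12W.$$
Since $\ell^2=-2\langle\Delta,G_3+e\rangle$,
$$\|G_0\|^2-\|G_3\|^2=\|\Delta\|^2-2\langle\Delta,G_3\rangle=W+2\langle\Delta,e\rangle\ge\tfrac12W.$$
This proves the first two claims.

For the third, (16) gives
$$\|G_3+e-G_0\|\le\|G_2-G_1\|+\|G_1-G_0\|\le s\|G_1\|+s\|G_0\|\le s(2+s)\|G_0\|,$$
and $(1-s(2+s))^2\ge\frac45$. ∎

*Proof of Theorem 5.1.* The first claim of Lemma D.1 shows that the gradient norm is nonincreasing. Let $R_k=\|z_{3k}-z^*\|$ and $H_k=\|F(z_{3k})\|^2$, and let $e_k$ be the error in period $k$. Expanding the square gives
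$$R_k^2=R_{k+1}^2+2h_k\langle F(z_{3k+3})+e_k,z_{3k+3}-z^*\rangle+\|z_{3k+3}-z_{3k}\|^2.$$
By monotonicity of $F$ and the third claim,
$$R_{k+1}^2\le R_k^2-\tfrac45h_k^2H_k+2h_k\|e_k\|R_{k+1}.$$
By the second claim, Lemma A.2 applies with $\gamma=\frac45$, $\nu=5L$ and $S_0=0$. Indeed, $h_k\le\frac1{20L}\le\frac\gamma{3\nu}$. Finally, $\frac{5\nu}{4\gamma}\le8L$. ∎

*Proof of Corollary 5.2.* Let $\bar h=\frac1{20L}$.

1. We have $S_{k+1}\ge\bar h^2(k+1)^3/(3K^2)$, so $h_k^3/S_{k+1}\le3\bar h/K$. The exponent in Theorem 5.1 is at most $1.2$, and $S_K\ge K/(1200L^2)$. The bound follows from $1500e^{1.2}<5000$.
2. The stepsizes decrease, so $S_{k+1}\ge(k+1)h_k^2$ and $\sum_kh_k^3/S_{k+1}\le\sum_kh_k/(k+1)<\infty$. This gives the rate and shows that $(z_{3k})$ is bounded. All its cluster points are therefore saddle points.

   By Lemma A.2, the potential $V_k$ converges for each choice of saddle point. Subtracting the potentials of two cluster points $\bar z$ and $\bar z'$ shows that $\|z_{3k}-\bar z\|^2-\|z_{3k}-\bar z'\|^2$ converges. Its limit equals both $\|\bar z-\bar z'\|^2$ and $-\|\bar z-\bar z'\|^2$, so $\bar z=\bar z'$. The intermediate iterates lie within $3\bar h\|F(z_{3k})\|$ of $z_{3k}$, so they converge to the same point.
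3. The first and third claims of Lemma D.1 give
$$H_k-H_{k+1}\ge\frac\mu{\bar h}\|z_{3k+3}-z_{3k}\|^2\ge\tfrac45\mu\bar hH_k=\frac{H_k}{25\kappa}.\qquad∎$$

*Proof of Proposition 5.3.* We extend the determinant argument that rules out nonnegative stepsizes (see Shugart and Altschuler, 2025). On $f=\lambda xy$, a noiseless step multiplies $z_t$ by a matrix $U_t$ with $\det U_t=1+\alpha_t\beta_t\lambda^2$.

Draw $z_0$ uniformly from the circle of radius $D$. Set $X_t=\mathbb E[z_tz_t^\top]$ and $m_t=\sqrt{\det X_t}$, so that $m_0=D^2/2$. Then
$$X_{t+1}=U_tX_tU_t^\top+\sigma^2\operatorname{diag}(\alpha_t^2,\beta_t^2).$$
Minkowski's determinant inequality states that $\sqrt{\det(X+Y)}\ge\sqrt{\det X}+\sqrt{\det Y}$ for positive semidefinite $2\times2$ matrices. With $r_t=|\alpha_t\beta_t|\lambda^2$, it gives
$$m_{t+1}\ge\max\{1-r_t,0\}\,m_t+r_t\,\sigma^2/\lambda^2.$$
Moreover, $\mathbb E\|\nabla f(z_T)\|^2=\lambda^2\operatorname{Tr}X_T\ge2\lambda^2m_T$.

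For Part 1, take $\sigma=0$ and $\lambda^2=1/(2\eta^2T)$. Then $m_T\ge(1-\frac1{2T})^Tm_0\ge D^2/4$. For Part 2, take $\lambda=L$. Then $m_{t+1}\ge\min\{m_t,\sigma^2/L^2\}$, so $m_T\ge\min\{D^2/2,\sigma^2/L^2\}$.

Both bounds hold on average over $z_0$, and hence for some $z_0$ on the circle. ∎
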